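# ON THE TOTAL VARIATION UNIVERSALITY OF INNER-PRODUCT KERNELS FOR A CLASS OF LOG-CONCAVE DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An inner-product kernel method sees $n$ vectors of $\mathbb R^p$ only through their Gram matrix. We ask how much of the non-Gaussianity of the data this matrix retains. The entries of the data are i.i.d. and symmetric, with density $e^{-V}$, $V''$ between two positive constants, and kurtosis at most 3 (more generally, satisfying an explicit kurtosis–entropy inequality). We prove that, if $n/p$ converges to a limit below a positive constant depending on $V$, the law of the *whole* Gram matrix is mutually contiguous with that of spherically symmetric vectors of the same lengths. We also compute the limiting total variation distance, which vanishes when the kurtosis is 3. In this range, for mixtures whose means and covariances have a uniformly random orientation, every limit in probability for any kernel and any algorithm is therefore the same as under spherical noise. For non-Gaussian entries and $n/p$ above another constant, the two laws are asymptotically singular.

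***Index Terms*—** Kernel methods, random matrix theory, universality, contiguity, Wishart matrices.

## 1. INTRODUCTION

Random matrix analyses of learning methods usually start from Gaussian data. Their relevance then rests on universality: when the sample size $n$ and the dimension $p$ grow together, the finer features of the data distribution should not matter. Universality is normally established for one statistic at a time, so it does not exclude that some other method could exploit these features.

For kernel matrices $K=\{f(x_i^\mathsf Tx_j/\sqrt p)/\sqrt p\}$, and following the work [2] on another scaling, the limiting spectrum was found in [3] and shown to be universal in [4]. Later results cover the spectral norm [5], polynomial regimes [6, 7] and, for sample covariance matrices, local laws under dependence [8]. Liao and Couillet [1, 9] considered two-class mixtures whose noise has i.i.d. entries with bounded moments. They argued that three parameters of $f$ govern the spectrum, and concluded that quadratic kernels are the best choice for spectral clustering, whether or not the noise is Gaussian.

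Yet non-Gaussian noise does carry usable information: an entrywise transformation of the data lowers the detection threshold of a spike [10, 11]. The Gram matrix determines the data up to a single rotation, and independent component analysis can estimate that rotation from $O(p)$ samples [12]. One may thus suspect that the universality asserted in [1] is a limitation of spectral methods. Deciding this requires comparing the *laws* of Gram matrices.

The closest result we know is due to Bubeck and Ganguly [13], who extended [14]. For log-concave entries, the off-diagonal part of the Gram matrix is close in total variation to a Gaussian Wigner matrix when $p\gg n^3\log^2p$. In the proportional regime, likelihood ratios were studied for a single non-Gaussian direction in [15], and a universal phase was predicted for the free energy of noisy extensive-rank factorization in [16].

Here we compare the laws of the exact Gram matrices for $n$ proportional to $p$, with all $p$ coordinates non-Gaussian. Our class of distributions (Assumption 1) is narrower than those of [1, 13]. For this class and $n/p$ below a constant, the lengths of the vectors and *one* further scalar statistic asymptotically carry all the non-Gaussianity visible in the Gram matrix (Theorem 1). This fails for $n/p$ above another constant (Theorem 2), so the scale $n\asymp p$ is optimal. Section 4 draws the consequences for clustering.

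The proof builds on the truncated second moment method (see [10, 17]) and identifies the likelihood ratio as in small subgraph conditioning [18]. We also borrow Stein's method for eigenfunctions from [19] and a self-normalized Chernoff bound in the spirit of [20]. The main new step is an isoperimetric inequality for the data conditioned on their Gram matrix. It allows a computation with *two* samples to be propagated to a number of samples linear in $p$.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$ are the Frobenius product and norm. We write $\xi$ for a standard Gaussian variable, $\gamma$ for the standard Gaussian density on $\mathbb R^p$, and $\Rightarrow$ for convergence in law. Constants $c,C>0$ may change from line to line. A quantity is *negligible* if it is $O(p^{-m})$ for every $m$. Two sequences of laws are *mutually contiguous* if the same sequences of events have vanishing probability under both.

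## 2. SYSTEM MODEL AND PRELIMINARIES

### 2.1. Basic settings

Let $Z=[z_1,\dots,z_n]\in\mathbb R^{p\times n}$ have i.i.d. entries with a fixed law, and let $z,z'$ denote two of its columns. Let $m_k$ be the $k$-th moment of an entry, $\kappa=m_4-3$, and $D$ the Kullback–Leibler divergence of an entry from $\mathcal N(0,1)$.

**Assumption 1.** *The entries have unit variance and density $e^{-V}$, with $V$ even and of class $C^2$, and*

1. $0<v_-\le V''\le v_+<\infty$;
2. *with the right-hand side read as $10$ when $D=0$,*
$$m_4+4<\frac{5(1-e^{-4D})}{2D}.\tag{1}$$

Symmetric log-concave laws of unit variance satisfy $D\le\frac12\log(\pi e/6)$ [21]. The right-hand side of (1) therefore exceeds $7.17$, and (1) is automatic when $m_4\le3.17$. For example, a uniform law convolved with an arbitrarily small Gaussian satisfies Assumption 1 after scaling.

Let $O,O_1,\dots,O_n$ be independent Haar rotations in $SO(p)$, independent of $Z$, and set
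$$\mathcal P=\mathrm{Law}(Oz_1,\dots,Oz_n),\qquad \mathcal Q=\mathrm{Law}(O_1z_1,\dots,O_nz_n).$$
We call the columns under $\mathcal Q$ *spherical noise*. Both laws are orthogonally invariant, so their likelihood ratio is a function of the Gram matrix. Comparing $\mathcal P$ with $\mathcal Q$ is thus the same as comparing $Z^\mathsf TZ$ with the Gram matrix of spherical noise.

We write $\mathbb E_R,\mathbb P_R$ for Haar measure on $SO(p)$. Let $\pi$ be the density of $z$, $q(x)=\mathbb E_R\pi(Rx)$ and $h=\pi/q$. Then
$$L(X)\equiv\frac{d\mathcal P}{d\mathcal Q}(X)=\mathbb E_R\prod_{i=1}^nh(Rx_i).$$
For $0\le g\le h$, define
$$\rho_g(R)=\int g(x)g(Rx)q(x)\,dx,\qquad L_g(x,x')=\mathbb E_R[g(Rx)g(Rx')].$$
By Fubini's theorem and rotation invariance,
$$\mathbb E_R\rho_h=1,\qquad\mathbb E_{\mathcal Q}L^2=\mathbb E_R\rho_h^n,\qquad \mathbb E_{\mathcal Q}L_g^2=\mathbb E_R\rho_g^2.\tag{2}$$

### 2.2. The spherical harmonic framework

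Under $\mathcal Q$, the lengths $r,r'$ of two columns and their cosine $t$ are independent, and $t$ has density $\omega(t)\propto(1-t^2)^{(p-3)/2}$. Let $P_k$ be the orthonormal polynomials of $\omega$. For fixed $k$, the coefficients of $\tau\mapsto P_k(\tau/\sqrt p)$ are those of the normalized Hermite polynomial, up to $O(1/p)$.

For bounded $g$, let $g_{k,r}$ be its spherical harmonic component of degree $k$ on the sphere of radius $r$. Let $d_k\sim p^k/k!$ be the dimension of the space of such harmonics. With inner products taken for the uniform probability on the sphere, Schur orthogonality gives
$$L_g=\sum_kc_k(r,r')P_k(t),\qquad c_k=\frac{\langle g_{k,r},g_{k,r'}\rangle}{\sqrt{d_k}},$$
and the orthogonal decomposition
$$\rho_g=\sum_k\rho_{g,k},\qquad \rho_{g,k}(R)=\mathbb E_r\langle g_{k,r},g_{k,r}\circ R\rangle,\qquad\mathbb E_R\rho_{g,k}^2=\mathbb Ec_k^2.\tag{3}$$
For the Frobenius metric on $SO(p)$, $\rho_{g,k}$ is an eigenfunction of minus the Laplacian, with eigenvalue $k(k+p-2)/2$.

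### 2.3. Classical tools

**(F1) Local Edgeworth expansion** [22, Theorem 19.2]. Consider i.i.d. vectors in fixed dimension, with all moments finite, a nonsingular covariance, and some convolution power with bounded density. For each $J$, the density of the centered sum of $p$ of them, divided by $\sqrt p$, equals $\phi\cdot(1+\sum_{j=1}^Jp^{-j/2}Q_j)+o(p^{-J/2})$ uniformly. Here $\phi$ is the limiting Gaussian density, the $Q_j$ are polynomials, and $Q_1$ has degree at most three and depends only on moments up to order three.

This applies to the coordinate squares $z_a^2$, and to the triples $(z_a^2,z_a'^2,z_az_a')$, whose covariance is $\mathrm{diag}(m_4-1,m_4-1,1)$. Indeed $e^{-V(x)}\le Ce^{-v_-x^2/2}$, so the density of a sum of three copies is at most a multiple of a scaled $\chi^2$ or $2\times2$ Wishart density with three degrees of freedom. These are bounded.

**(F2) Bakry–Émery criterion** [23]. A measure $e^{-F}$ with $\mathrm{Ric}+\nabla^2F\succeq\lambda>0$ satisfies the Poincaré inequality with constant $1/\lambda$ and the corresponding logarithmic Sobolev inequality. It therefore has Gaussian concentration and hypercontractivity. On Euclidean space, $\lambda$-strong convexity of $F$ suffices. On $SO(p)$, $\mathrm{Ric}=(p-2)/4$ [24].

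We use Poincaré inequalities in the following form. If a finite measure $\mu$, not necessarily normalized, has Poincaré constant $C_P$, then
$$\min\{\mu(\psi=0),\mu(\psi=1)\}\le4C_P\int\|\nabla\psi\|^2d\mu,\tag{4}$$
because the mean of $\psi$ is at distance at least $1/2$ from $0$ or from $1$. Let $\mathsf b(u)=u(1-u)$. Any random variable $\varphi\in[0,1]$ satisfies
$$\mathsf b(\mathbb E\varphi)\le\min\{\mathbb P(\varphi\le\tfrac13),\mathbb P(\varphi\ge\tfrac23)\}+3\mathbb E\mathsf b(\varphi),\qquad\mathbb P(\tfrac13<\varphi<\tfrac23)\le5\mathbb E\mathsf b(\varphi).\tag{5}$$
Let $\mathsf r$ be the piecewise linear ramp going from $0$ at $1/3$ to $1$ at $2/3$. For a probability measure and a $\Lambda$-Lipschitz $\varphi$, taking $\psi=\mathsf r(\varphi)$ gives
$$\mathsf b(\mathbb E\varphi)\le C(1+C_P\Lambda^2)\,\mathbb E\mathsf b(\varphi).\tag{6}$$

## 3. MAIN RESULTS

Let $t_{ij}$ be the cosine between columns $i$ and $j$, and
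$$T=\binom n2^{-1/2}\sum_{i<j}P_4(t_{ij}).$$

**Theorem 1** (Universality of the Gram matrix). *Let Assumption 1 hold. There is $\alpha_0=\alpha_0(v_-,v_+)>0$ with the following property. Let $n,p\to\infty$ with $n/p\to\alpha\in[0,\alpha_0)$, and set $\sigma=\alpha\kappa^2/\sqrt{48}$. Then, under $\mathcal Q$,*
$$T\Rightarrow\mathcal N(0,1),\qquad L-e^{\sigma T-\sigma^2/2}\to0\ \text{ in probability}.$$
*The laws $\mathcal P$ and $\mathcal Q$ are mutually contiguous, and*
$$d_{\rm TV}(\mathcal P,\mathcal Q)\to\mathbb P(|\xi|\le\sigma/2).\tag{7}$$
*Moreover, there is an absolute constant $c_*>0$ such that, if $\sup|V''-1|\le\varepsilon\le c_*$, these conclusions hold for all $\alpha<c_*/\varepsilon$.*

The last statement covers any given ratio $n/p$, including $n>p$, for laws close enough to the Gaussian.

The proof occupies Sections 3.1–3.5. We first compute the second moment in (2) on the rotations where $\rho_h$ is close to one. We then show that the other rotations can be discarded.

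### 3.1. Two samples

Set $\Phi(R)=\sum_{a,b}R_{ab}^4-3p/(p+2)$, which has Haar mean zero. Fix $A=120$.

**Lemma 1.** *Under Assumption 1, there are $0\le g\le h$ and $\theta_p\to\kappa^2/24$ such that, for large $p$:*

*(a) $\int(h-g)q\le p^{-A-3}$, and $\log\rho_g$ is $p^4$-Lipschitz;*

*(b) $\mathbb E_R\rho_g^2\le2$;*

*(c) $\mathbb P_R(\rho_h>1+\theta_p\Phi+p^{-6/5})\le p^{-A}$.*

*Proof.* **Truncation.** For a small $\epsilon>0$ and a large $b_1$, let
$$\chi(x)=\exp\Big(-p\Big(\sum_ax_a^4-(m_4+\epsilon)p\Big)^+\Big),\qquad\mathcal W=\big\{|\|x\|^2-p|\le b_1\sqrt{p\log p}\big\},$$
$$g=\min(h,e^{p(D+\epsilon)})\,\chi\,1_{\mathcal W}.$$
Both $\sum_az_a^4$ and $\log(\pi/\gamma)(z)$ are sums of i.i.d. variables with all moments finite, with means $pm_4$ and $pD$. The event $q(z)<e^{-\epsilon p/2}\gamma(z)$ is rotation invariant, so it has probability at most $e^{-\epsilon p/2}$. Hence $\mathbb P(z\in\mathcal W,\ g(z)\ne h(z))$ is negligible. Bernstein's inequality gives $\mathbb P(z\notin\mathcal W)\le p^{-A-4}$ for large $b_1$. For $x\in\mathcal W$, the map $R\mapsto\log g(Rx)$ is $Cp^3$-Lipschitz. This proves (a).

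**Fixed degrees.** Put $w=\sqrt p\,z/\|z\|$ and $\hat\kappa=p^{-1}\sum_aw_a^4-3$, and define $w',\hat\kappa'$ likewise. Error terms in this paragraph hold in every $L^m$. In particular $\hat\kappa=\kappa+O(p^{-1/2})$.

Given the absolute values of all coordinates, $\tau=\sqrt p\,t$ is a weighted sum of independent signs. Its odd cumulants vanish, and those of order at least six are $O(p^{-2})$. Its second and fourth cumulants are $1+\delta$ and $k_4$, where
$$\delta=\frac1p\sum_a(w_a^2-1)(w_a'^2-1)=O(p^{-1/2}),\qquad k_4=-\frac2{p^2}\sum_aw_a^4w_a'^4.$$
For a polynomial $F$, the conditional mean of $F(\tau)$ is therefore
$$\mathbb EF(\xi)+\tfrac\delta2\mathbb EF''(\xi)+\big(\tfrac{\delta^2}8+\tfrac{k_4}{24}\big)\mathbb EF^{(4)}(\xi)+O(p^{-3/2}).$$
Let $\mathcal M$ record only the two multisets of absolute values. Given $\mathcal M$, they are matched by a uniform permutation. The conditional means of $\delta$, $\delta^2$ and $k_4$ are then
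$$0,\qquad\frac{(\hat\kappa+2)(\hat\kappa'+2)}{p-1},\qquad-\frac{2(\hat\kappa+3)(\hat\kappa'+3)}p.$$
It follows that
$$\mathbb E[F(\tau)|\mathcal M]=\mathbb EF(\xi)+\frac{\kappa^2-6}{24p}\mathbb EF^{(4)}(\xi)+O(p^{-3/2}).$$
The Gaussian case $\kappa=0$ computes the mean under $\omega$. Subtracting it gives, for fixed $k\ge1$,
$$\mathbb E[P_k(t)|\mathcal M]=1_{k=4}\,\frac{\kappa^2}{\sqrt{24}\,p}+O(p^{-3/2}).\tag{8}$$
Up to a negligible error in $L^2$, $c_k$ equals $\mathbb E[P_k(t)|r,r']$ when both vectors lie in $\mathcal W$, and it vanishes otherwise. By (3), $\|\rho_{g,k}\|_{L^2}$ is also given by the right-hand side of (8).

The function $g$ is invariant under signed permutations. The invariant harmonics of degree four form a line, spanned by a unit vector $Y(u)\propto\sum_aP_4(u_a)$. By the addition formula, $\langle Y,Y\circ R\rangle$ is proportional to $\sum_{a,b}P_4(R_{ab})$, so it equals $\Phi(R)/\Phi(I)$. Its $L^2$ norm is $d_4^{-1/2}$. Consequently
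$$\|\Phi\|_{L^2}\sim\sqrt{24}/p,\qquad\rho_{g,4}=\theta_p\Phi,\qquad0\le\theta_p\to\kappa^2/24.\tag{9}$$

**High degrees.** We claim that, for some fixed $k_0$,
$$\Big\|\sum_{k>k_0}\rho_{g,k}\Big\|_{L^2}\le p^{-A-3}.\tag{10}$$
By (3), it suffices to approximate $L_g$ to this accuracy in $L^2(\mathcal Q)$ by a polynomial in $t$ of bounded degree, with coefficients depending on $r,r'$. We may assume that both vectors lie in $\mathcal W$. Define $t_0>0$ by $1-t_0^2=e^{-4D-8\epsilon}$, and let $t_1=b_2\sqrt{\log p/p}$ for a large $b_2$.

*Region $|t|\ge t_0$.* Since $\mathbb E_Rh(Rx')=1$, we have $L_g\le e^{p(D+\epsilon)}$. Thus $\int_{|t|\ge t_0}L_g^2\omega\le Cp\,e^{-2\epsilon p}$.

*Region $t_1\le|t|\le t_0$.* We use
$$\cosh u\le(1+\tfrac25u^2)e^{u^2/10}.$$
This holds coefficient by coefficient: directly up to $u^4$, and for $k\ge3$ because $\frac25\,10^{1-k}/(k-1)!\ge1/(2k)!$, by induction. The variable $W_a=z_az_a'$ is symmetric with unit variance, so $\mathbb Ee^{\lambda W_a-\lambda^2W_a^2/10}\le e^{2\lambda^2/5}$. Put $m'=m_4+2\epsilon$. If $\sum z_a^4$ and $\sum z_a'^4$ are at most $m'p$, then $\sum W_a^2\le m'p$. Otherwise $\chi(z)\chi(z')\le e^{-\epsilon p^2}$. Optimizing over $\lambda$ yields
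$$\mathbb E\big[\chi(z)\chi(z')1_{|z^\mathsf Tz'|\ge pu}\big]\le2\exp\Big(-\frac{5pu^2}{2(m'+4)}\Big)+e^{-\epsilon p^2}.\tag{11}$$

Near the present region, $\log L_{h\chi}$ and $\log\omega$ are $p^C$-Lipschitz in $(r,r',t)$, and (F1) bounds the density of $(r,r')$ below by $p^{-C}$. We also have $L_g\le L_{h\chi}$. Integrating over a box of side $p^{-C}$ therefore turns (11) into the pointwise bound
$$L_g(r,r',t)\,\omega(t)\le p^C\exp\Big(-\frac{5(1-\epsilon)pt^2}{2(m'+4)}\Big),$$
with $C$ independent of $b_2$. By convexity of $-\log(1-u)$,
$$\frac1{\omega(t)}\le C\exp\Big(pt^2\,\frac{2D+4\epsilon}{1-e^{-4D-8\epsilon}}\Big).$$
For small $\epsilon$, inequality (1) now gives $L_g^2\omega\le p^Ce^{-cpt^2}$. This region contributes at most $p^{C-cb_2^2}$ to $\mathbb E_{\mathcal Q}L_g^2$.

*Region $|t|\le t_1$.* Use the variables $(r^2-p)/\sqrt p$, $(r'^2-p)/\sqrt p$ and $rr't/\sqrt p$. They are $O(\sqrt{\log p})$ here, so their limiting Gaussian density is at least $p^{-C}$. Under $\mathcal P$, their density has the expansion (F1). Under $\mathcal Q$, it has an expansion of the same form with the same Gaussian factor, by (F1) for the lengths and Taylor's formula for $\omega$.

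Dividing the two expansions shows that, for every $m$, $L_h$ is within $p^{-m}$ of a polynomial in these variables with bounded degree and coefficients, and that $L_h\le2$. Since $0\le L_g\le L_h$ and their difference has negligible integral here, the same polynomial approximates $L_g$ in $L^2$.

This polynomial has bounded $L^4(\mathcal Q)$ norm, while $\mathcal Q(|t|>t_1)\le2p^{-b_2^2/2}$. Its $L^2$ norm on the first two regions is thus $O(p^{-b_2^2/8})$. Choosing $b_2$ and then $m$ large proves (10).

**Conclusion.** As $0\le\rho_{g,0}\le1$, statement (b) follows from (8) and (10). For $1\le k\le k_0$ with $k\ne4$, hypercontractivity gives $\|\rho_{g,k}\|_{L^m}=O(p^{-3/2})$ for every $m$. The sum of these terms therefore exceeds $p^{-5/4}$ with negligible probability. Finally, $\rho_h-\rho_g\ge0$ has mean at most $2p^{-A-3}$ by (a). Markov's inequality at level $p^{-2}$, applied to this difference and to (10), gives (c). □

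### 3.2. The local second moment

**Lemma 2.** *Under Haar measure, $p\Phi\Rightarrow\mathcal N(0,24)$, and $\mathbb E_Re^{c_0p|\Phi|}\le C$ for an absolute constant $c_0>0$.*

*Proof.* The eigenvalue of $\Phi$ is $\lambda=2(p+2)$, so (9) gives $\mathbb E_R\|\nabla\Phi\|^2\sim48/p$. Along a geodesic $Re^{s\Omega}$,
$$\Phi''=12\sum_{a,b}R_{ab}^2(R\Omega)_{ab}^2+4\langle\{R_{ab}^3\},R\Omega^2\rangle.$$
The Schur test gives $\|\{R_{ab}^3\}\|\le\max|R_{ab}|$, whence $\|\nabla^2\Phi\|\le16\max|R_{ab}|$. Since $\mathbb E_R\max R_{ab}^2\to0$, the Poincaré inequality shows that $\mathrm{Var}\|\nabla\Phi\|=o(1/p)$. Thus $p\|\nabla\Phi\|^2\to48$ in $L^1$.

Integration by parts gives
$$\mathbb E_R[p\Phi\,\psi(p\Phi)]=\frac{p^2}\lambda\mathbb E_R[\|\nabla\Phi\|^2\psi'(p\Phi)].$$
With $\psi(u)=e^{\imath su}$, this becomes in the limit the differential equation of the characteristic function of $\mathcal N(0,24)$. Gaussian concentration bounds the $L^{2m}$ norm of $\sqrt p\|\nabla\Phi\|$ by $C\sqrt m$. Taking $\psi(u)=u^{2m-1}$ and using Hölder's inequality gives $\|p\Phi\|_{L^{2m}}\le Cm$, which implies the exponential bound. □

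From now on we require $\alpha\kappa^2\le c_0/5$. This holds for small $\alpha_0$, since (1) implies $|\kappa|\le3$. Choose $\bar\theta>\kappa^2/24$ with $\alpha\bar\theta\le c_0/100$, and set
$$\eta=\frac{2\bar\theta A\log p}{c_0p}.$$
For $\rho\in\{\rho_g,\rho_h\}$ and large $p$, Lemmas 1 and 2 give
$$\mathbb P_R(\rho>1+\eta)\le Cp^{-A},\qquad(1+2\eta)^n\le p^{A/20},\tag{12}$$
$$\mathbb E_R[\rho^n1_{\rho<1+2\eta}]\le\mathbb E_Re^{n\theta_p\Phi+np^{-6/5}}+p^{A/20-A}\to e^{\sigma^2}.\tag{13}$$

### 3.3. Isoperimetry given the Gram matrix

Given $Z$, draw $R\in SO(p)$ with density proportional to the density of the data evaluated at $RZ$. We call $R$ the *resampling rotation*. The matrix $Z'=RZ$ has the same Gram matrix as $Z$. It also has the same law, since the joint density is invariant under $(Z,R)\mapsto(RZ,R^{-1})$.

**Lemma 3.** *Let $Z$ have independent entries of unit variance, each with an even density satisfying item 1 of Assumption 1. There is $\alpha_1(v_-,v_+)>0$ such that, for $n\le\alpha_1p$, $\Lambda\ge1$ and every $\Lambda$-Lipschitz $\varphi:SO(p)\to[0,1]$, the resampling rotation satisfies*
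$$\mathsf b(\mathbb E\varphi(R))\le Cp^2\Lambda^4\big(\mathbb E\mathsf b(\varphi(R))+e^{-cp}\big).$$
*The constants depend only on $v_-,v_+$.*

*Proof.* We suppress the dependence of $V$ on the entry and assume $n\le p/2$. Put $\varphi_1=\mathbb E[\varphi(R)|Z,Z']$ and $\varphi_2=\mathbb E[\varphi(R)|Z]$. We prove
$$\mathbb E\mathsf b(\varphi_1)\le C\Lambda^2\mathbb E\mathsf b(\varphi),\tag{14}$$
$$\mathbb E\mathsf b(\varphi_2)\le C\Lambda^2(\mathbb E\mathsf b(\varphi_1)+e^{-cp}),\tag{15}$$
$$\mathsf b(\mathbb E\varphi)\le Cp^2(\mathbb E\mathsf b(\varphi_2)+e^{-cp}).\tag{16}$$

Given $(Z,Z')$, the rotation $R$ is uniform on a coset of $SO(p-n)$, so (6) gives (14). Differentiating the conditional density of $R$ gives $\|\nabla_Z\varphi_2\|_F\le2v_+\|Z\|_F$. The law of $Z$ has Poincaré constant $1/v_-$, and $\mathbb E[\|Z\|_F^21_{\|Z\|_F>p}]\le Ce^{-cp}$. Hence (4) and (5) give (16). It remains to prove (15).

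**The conditional law.** Let $G=Z^\mathsf TZ$ and $\Gamma=(G/p)^{1/2}$, and write $Z'=\sqrt p\,U\Gamma$ with $U^\mathsf TU=I_n$. Given $Z$, the frame $U$ has density proportional to $e^{-pu(U)}$ with respect to the uniform law, where
$$u(U)=\frac1p\sum_{a,i}V\big((\sqrt p\,U\Gamma)_{ai}\big)-\frac12\|U\|_F^2.$$
View $u$ as a function on $\mathbb R^{p\times n}$. Its gradient $\Psi=V'(Z')\Gamma/\sqrt p-U$ satisfies
$$U^\mathsf T\Psi=\Gamma^{-1}\big(Z'^\mathsf TV'(Z')/p-I\big)\Gamma.$$
Call $U$ *$\delta$-regular* if $\|U^\mathsf T\Psi\|\le\delta$ and $\|\Psi\|\le C_0+\delta$, where $C_0=C_0(v_-,v_+)$ is large.

The entries of $Z'$ and $V'(Z')$ are centered and sub-Gaussian, and $\mathbb E[Z'_{ai}V'(Z'_{ai})]=1$. Apply Bernstein's inequality to sums over the independent rows, with a net of the unit sphere of $\mathbb R^n$. For any fixed small $\delta$, and $\alpha_1$ small enough, this shows that with probability at least $1-Ce^{-cp}$,
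$$\|G/p-I\|\le\delta/10\quad\text{and}\quad U\text{ is }\delta\text{-regular}.\tag{17}$$
Fix $Z$ satisfying the first condition. Then $v_-/2-1\preceq\nabla^2u\preceq2v_+$.

**Thickening.** Let $M$ be a large integer. Independently of $U$, draw a positive definite $S$ such that $(M+1)pS^2$ is an $n\times n$ Wishart matrix with $(M+1)p$ degrees of freedom. Lebesgue measure in polar coordinates $Y=US$ is proportional to $\det(S^2)^{(p-n-1)/2}d(S^2)\,dU$. The law $\tilde\mu$ of $Y$ therefore has density proportional to $e^{-pF}$, where
$$F(Y)=\tfrac12\|Y\|_F^2+u(U)+Mj(S),\qquad j(S)=\tfrac12\|S\|_F^2-\log\det S.$$
Let $\mathcal D_\delta=\{US:\ U\ \delta\text{-regular},\ \|S-I\|\le\delta\}$. For small $\alpha_1$, we have $\mathbb P(\|S-I\|>\delta)\le Ce^{-cp}$.

**A two-point inequality.** We claim that, for $M$ large and then $\delta$ small,
$$F(Y')-F(Y)-\langle\nabla F(Y),Y'-Y\rangle\ge c\|Y'-Y\|_F^2\qquad(Y,Y'\in\mathcal D_{2\delta}).\tag{18}$$
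Put $\Delta=U'-U$, $B=S'-S$, $d=\|\Delta\|_F$ and $e=\|B\|_F$. We use
$$Y'-Y=\Delta S+UB+\Delta B,\qquad|\langle\Theta,\Delta B\rangle|\le\|\Theta\|\,de\quad\text{for any }\Theta.$$
Since $U^\mathsf T\Delta+\Delta^\mathsf TU=-\Delta^\mathsf T\Delta$, every symmetric $N$ satisfies
$$|\langle UN,\Delta\rangle|\le\tfrac12\|N\|d^2.\tag{19}$$
We bound the contribution of each term of $F$ to the left-hand side of (18).

The term $\frac12\|Y\|_F^2$ contributes
$$\tfrac12\|\Delta S+U'B\|_F^2\ge\tfrac12(1-2\delta)^2d^2-2de.$$

The gradient of $Y\mapsto j(S)$ is $U(S-S^{-1})$, and $j$ is $1$-strongly convex in $S$. By (19) with $N=S^2-I$, the term $j$ contributes at least
$$\tfrac12e^2-C\delta d^2-C\delta de.$$

The gradient of $Y\mapsto u(U)$ is $\Theta=(I-UU^\mathsf T)\Psi S^{-1}+U\Xi$, where $\Xi$ is the antisymmetric solution of $S\Xi+\Xi S=U^\mathsf T\Psi-\Psi^\mathsf TU$. Indeed, $\langle\Theta,UB\rangle=0$ for symmetric $B$, and $\Theta S-\Psi=UN$ with $N=\Xi S-U^\mathsf T\Psi$ symmetric. These two properties characterize the gradient. From
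$$\Xi=\int_0^\infty e^{-sS}(U^\mathsf T\Psi-\Psi^\mathsf TU)e^{-sS}ds$$
we get $\|\Xi\|,\|N\|\le C\delta$ and $\|\Theta\|\le C$. Moreover,
$$\langle\Theta,Y'-Y\rangle=\langle\Psi,\Delta\rangle+\langle UN,\Delta\rangle+\langle\Theta,\Delta B\rangle.$$
The term $u$ thus contributes at least $\frac12(v_-/2-1)d^2-C\delta d^2-Cde$.

The total is at least
$$\big(v_-/4-CM\delta\big)d^2-C(1+M\delta)de+\tfrac M2e^2,$$
with $C$ independent of $M$ and $\delta$. For $M$ large and then $\delta$ small, this exceeds $c(d^2+e^2)$. Since $\|Y'-Y\|_F\le2d+e$, (18) follows.

**Convex extension.** Define on all of $\mathbb R^{p\times n}$
$$\hat F(Y')=\sup_{Y\in\mathcal D_{2\delta}}\big\{F(Y)+\langle\nabla F(Y),Y'-Y\rangle+c\|Y'-Y\|_F^2\big\}.$$
(If $\mathcal D_\delta$ is empty, (20) below is trivial.) This function is $2c$-strongly convex, and it equals $F$ on $\mathcal D_{2\delta}$ by (18). Let $\hat\mu$ be the multiple of $e^{-p\hat F}dY$ that coincides with $\tilde\mu$ on $\mathcal D_{2\delta}$. Its Poincaré constant is at most $C/p$.

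Every tangent vector $\Delta_0$ at a frame $U$ can be written $\Omega U$, with $\Omega$ antisymmetric and $\|\Omega\|_F\le\sqrt2\|\Delta_0\|_F$. Hence $\varphi_1$, as a function of $U$, has gradient at most $\sqrt2\Lambda$. The polar factors have bounded derivatives near $\mathcal D_{2\delta}$, and $\nabla u$ is Lipschitz. There is therefore a $C$-Lipschitz cutoff $\zeta\in[0,1]$ equal to $1$ on $\mathcal D_\delta$ and supported in $\mathcal D_{2\delta}$.

Apply (4) to $\hat\mu$ and $\psi=\zeta\,\mathsf r(\varphi_1)$. The gradient of $\psi$ is supported where $\hat\mu=\tilde\mu$, so the total mass of $\hat\mu$ plays no role. Together with (5), this gives
$$\mathsf b(\varphi_2)\le C\Lambda^2\big(\mathbb E[\mathsf b(\varphi_1)|Z]+\tilde\mu(\mathcal D_\delta^c)\big).\tag{20}$$
Averaging over $Z$ and using (17) proves (15). □

### 3.4. From two samples to $n$ samples

We prove that, in both cases of Theorem 1,
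$$\limsup\mathbb E_{\mathcal P}[\min(L,M)]\le e^{\sigma^2}\qquad\text{for every fixed }M.\tag{21}$$

**Small $\alpha$.** Take $\alpha_0\le\alpha_1$. Let $\varphi$ equal $1$ where $\rho_g\le1+\eta$, equal $0$ where $\rho_g\ge1+2\eta$, and be linear in $\rho_g$ on the layer $\mathcal E$ in between. By Lemma 1(a), $\varphi$ is $p^5$-Lipschitz.

We deform a Gaussian matrix into $Z$ one column at a time. At stage $(j,s)$, with $0\le j<n$ and $s\in[0,1]$, the first $j$ columns have the law of $z$. The next is $\sqrt s\,z+\sqrt{1-s}\,\mathcal N(0,I_p)$, and the others are standard Gaussian. Unit variance forces $v_-\le1\le v_+$, and Gaussian convolution then preserves the bounds on $V''$ along this path. Lemma 3 thus applies uniformly at all stages.

Let $h_i,q_i$ be the analogues of $h,q$ for column $i$, and let $L$ be the likelihood ratio at the current stage. Set $g_i=g$ for the first $j$ columns and $g_i=1$ for the Gaussian ones. For column $j+1$, let $g_{j+1}q_{j+1}$ be the image of $gq$ under the Markov kernel $x\mapsto\sqrt s\,x+\sqrt{1-s}\,\mathcal N(0,I_p)$. In all cases $g_i\le h_i$ and $\int(h_i-g_i)q_i\le p^{-A-3}$.

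The kernel commutes with rotations, so $L_{g_{j+1}}$ is a conditional expectation of $L_g$. By (2), Jensen's inequality and Lemma 1(b), $\mathbb E_R\rho_{g_{j+1}}^2\le2$.

The data and their resampling rotation have joint density $\prod_ih_i(z_i)h_i(Rz_i)q_i(z_i)/L(Z)$. The weight
$$\mathsf w=\prod_i\frac{g_i(z_i)g_i(Rz_i)}{h_i(z_i)h_i(Rz_i)}\in[0,1]$$
satisfies $\mathbb E(1-\mathsf w)\le2np^{-A-3}$. For any set $\mathcal B\subset SO(p)$,
$$\mathbb E[\mathsf w\,L(Z)1_{R\in\mathcal B}]=\mathbb E_R[\rho_g^j\,\rho_{g_{j+1}}1_{\mathcal B}].\tag{22}$$
Since $L$ is a likelihood ratio, $\mathbb P(L(Z)\le p^{-A/4})\le p^{-A/4}$. Using (22), (12) and the Cauchy–Schwarz inequality,
$$\mathbb P(R\in\mathcal E)\le2np^{-A-3}+p^{-A/4}+Cp^{A/4+A/20-A/2}\le Cp^{-A/5}.$$
Lemma 3 now gives, at every stage,
$$\mathsf b(\mathbb E\varphi(R))\le Cp^{22-A/5}=Cp^{-2}.$$

Thus $\mathbb E\varphi(R)$ is always close to $0$ or close to $1$. For fixed $n,p$, it is continuous along the path, by Scheffé's lemma. At the Gaussian end, $R$ is Haar distributed and $\mathbb E\varphi(R)$ is close to $1$ by (12). It is therefore close to $1$ at the other end as well.

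At that end, $\mathsf w'=\mathsf w\,1_{\rho_g(R)<1+2\eta}$ has mean tending to one. By (22) and (13),
$$\mathbb E_{\mathcal P}[\min(L,M)]\le\mathbb E[\mathsf w'L]+M\,\mathbb E(1-\mathsf w')\le e^{\sigma^2}+o(1).$$

**Laws close to the Gaussian.** Suppose $|V''-1|\le\varepsilon\le c_*$ and $\alpha<c_*/\varepsilon$. Integration by parts gives $\mathbb E[z_a^3V'(z_a)]=3$, so $|\kappa|\le4\varepsilon$. Hence $\alpha\kappa^2\le c_0/5$ for small $c_*$.

As $q$ is a mixture of rotations of $\pi$, we have $\nabla^2(-\log q)\preceq1+\varepsilon$. The even probability density proportional to $\pi(R^{-1}y)\pi(y)/q(y)$ is thus $(1-3\varepsilon)$-strongly log-concave, with Poincaré constant at most $2$. Let $H(y)=\sum_aV(y_a)-\|y\|^2/2$. For antisymmetric $\Omega$, the Poincaré inequality under this density gives
$$\mathbb E\|\Omega y\|^2\le2\|\Omega\|_F^2,\qquad\mathbb E\|\Omega\nabla H\|^2\le2\varepsilon^2\|\Omega\|_F^2.$$
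Along $e^{s\Omega}R$, we have $(\log\rho_h)'=-\mathbb E[\nabla H^\mathsf T\Omega y]$ and
$$(\log\rho_h)''=\mathrm{Var}(\nabla H^\mathsf T\Omega y)-\mathbb E\big[(\Omega y)^\mathsf T\nabla^2H\,\Omega y-(\Omega\nabla H)^\mathsf T\Omega y\big].$$
The variance is at most $16\varepsilon^2\|\Omega\|_F^2$, again by the Poincaré inequality. So $\|\nabla\log\rho_h\|\le\sqrt p$ and $\|\nabla^2\log\rho_h\|\le8\varepsilon$.

By (F2), the probability measures $\nu_m\propto\rho_h^m\,dR$, for real $m\in[1,n]$, have Poincaré constant at most $8/p$ when $c_*$ is small. Define $\varphi$ and $\mathcal E$ as above, with $\rho_h$ in place of $\rho_g$. Since $\mathbb E_R\rho_h^m\ge1$, (12) gives $\nu_m(\mathcal E)\le Cp^{A/20-A}$. By (6), $\mathsf b(\int\varphi\,d\nu_m)\to0$ uniformly in $m$.

Lemma 1(a), (b) and (12) give $\int\varphi\,d\nu_1\to1$. By continuity in $m$, $\int\varphi\,d\nu_n\to1$. Then (2) and (13) yield $\limsup\mathbb E_{\mathcal Q}L^2\le e^{\sigma^2}$, which implies (21).

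### 3.5. End of the proof of Theorem 1

We first show that $T\Rightarrow\mathcal N(\sigma,1)$ under $\mathcal P$. By (8), $\mathbb ET\to\sigma$, and the linear part of the Hoeffding decomposition of $T$ has variance $O(n/p^3)$.

Let $H_{ij}$ be the degenerate part of $P_4(t_{ij})$. For four columns, the variables $\sqrt p\,t_{ij}$ converge, with all their moments, to independent standard Gaussians. Hence
$$\mathbb EH_{12}^2\to1,\qquad\mathbb EH_{12}^4=O(1),\qquad\mathbb E[H_{12}H_{23}H_{34}H_{41}]\to0.$$
Hall's theorem [25, Theorem 1] states that a standardized degenerate U-statistic is asymptotically Gaussian if
$$\frac{\mathbb E[H_{12}H_{23}H_{34}H_{41}]+n^{-1}\mathbb EH_{12}^4}{(\mathbb EH_{12}^2)^2}\to0.$$
This proves the claim. The Gaussian case gives $T\Rightarrow\mathcal N(0,1)$ under $\mathcal Q$.

By (21), $\limsup\mathbb E_{\mathcal Q}[L1_{L>M}]\le e^{\sigma^2}/M$, so $L$ is uniformly integrable under $\mathcal Q$. Let $(L_\infty,\xi)$ be a subsequential limit in law of $(L,T)$ under $\mathcal Q$. Then $\mathbb EL_\infty^2\le e^{\sigma^2}$ by (21). The limit of $T$ under $\mathcal P$ gives
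$$\mathbb E[L_\infty|\xi]=e^{\sigma\xi-\sigma^2/2}.$$
The right-hand side already has second moment $e^{\sigma^2}$, so it equals $L_\infty$. This proves the convergence in probability. The limit is positive with mean one, which gives mutual contiguity by Le Cam's first lemma. Finally, $d_{\rm TV}=\frac12\mathbb E_{\mathcal Q}|L-1|$ converges to $\frac12\mathbb E|L_\infty-1|$, which is (7). □

### 3.6. Limits of universality

Neither the bound on $n/p$ nor the symmetry can simply be dropped.

**Theorem 2.** *Let the entries of $Z$ be i.i.d., centered, with unit variance and all moments finite, and let $n/p\to\alpha<\infty$. The total variation distance between the Gram matrices under $\mathcal P$ and $\mathcal Q$ tends to one in each of the following cases:*

1. *$\alpha>4/w^2$, where $w>0$ is the Wasserstein-1 distance from the law of an entry to $\mathcal N(0,1)$;*
2. *$m_3\ne0$ and $n/\sqrt p\to\infty$.*

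*Proof.* (1) Choose a $1$-Lipschitz $\psi$ with $\mathbb E\psi(Z_{11})-\mathbb E\psi(\xi)=w$. The statistic
$$S(X)=\sup_{\|v\|=1}\frac1n\sum_i\psi(v^\mathsf Tx_i)$$
depends only on the Gram matrix. Under $\mathcal P$, it is at least $\mathbb E\psi(\xi)+w-o(1)$ in probability.

For Gaussian data, symmetrization and contraction bound its mean by $\mathbb E\psi(\xi)+2\sqrt{p/n}$. It concentrates because it is $n^{-1/2}$-Lipschitz. Spherical noise is obtained by multiplying Gaussian columns by factors that tend to one uniformly, in probability. This changes $S$ by $o(1)$, since a Gaussian matrix has operator norm $O(\sqrt n)$.

(2) Use $S=\sum_{i<j}\psi(x_i^\mathsf Tx_j/\sqrt p)$ with $\psi(u)=u^3-3u$. Under $\mathcal Q$, its terms are centered and uncorrelated, so $S=O(n)$ in $L^2$. For the columns of $Z$,
$$\mathbb E[\psi(z^\mathsf Tz'/\sqrt p)|z]=m_3p^{-3/2}\sum_az_a^3.$$
Thus under $\mathcal P$, $S$ has mean $\binom n2m_3^2/\sqrt p\gg n$ and variance $O(n^2+n^3/p^2)=O(n^2)$. □

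## 4. CONSEQUENCES FOR KERNEL METHODS

Throughout this section, Assumption 1 holds and $n/p\to\alpha$ in the range of Theorem 1. We first replace spherical noise by Gaussian noise.

**Corollary 1** (Gaussian comparison). *The matrix of cosines $\{t_{ij}\}$ of $Z$ is mutually contiguous with that of Gaussian data, with limiting total variation distance (7). If $m_4=3$, then $\mathcal P$ is mutually contiguous with the standard Gaussian law, and so is $Z^\mathsf TZ$ with the Wishart law. If also $m_6=15$, the corresponding total variation distances tend to zero.*

*Proof.* Under $\mathcal Q$ the cosines are those of Gaussian data, and the event $\{T>\sigma/2\}$ attains (7). This proves the first claim.

Put $s=(\|x\|^2-p)/\sqrt p$ and $v=m_4-1$. By (F1), for $|s|=O(\sqrt{\log p})$,
$$\frac{q(x)}{\gamma(x)}=\sqrt{\frac2v}\,e^{s^2/4-s^2/(2v)}\Big(1+O\big(p^{-1/2}(1+|s|)^3\big)\Big).\tag{23}$$
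Suppose $v=2$. On a set of probability $1-O(p^{-2})$ under both laws, the integrals of $q^2/\gamma$ and $\gamma^2/q$ are $1+O(1/p)$. The $n$-fold products thus have bounded truncated second moments in both directions, and are mutually contiguous. If $m_6=15$, the first Edgeworth terms agree and the integrals are $1+o(1/p)$, so the distance between the products vanishes. Theorem 1 with $\sigma=0$ concludes. □

Non-Gaussian laws satisfying all these conditions exist. Multiply the Gaussian density by $1+\epsilon\psi$, where $\epsilon$ is small and $\psi\neq0$ is smooth, even, compactly supported and orthogonal to $1,x^2,x^4,x^6$ for the Gaussian weight.

We now turn to the mixture model of [1], with its parameters placed in a random orientation. Let $U$ be a Haar rotation independent of $Z$, and
$$x_i=U\mu_{y_i}+(I_p+UE_{y_i}U^\mathsf T)^{1/2}z_i.\tag{24}$$
The labels $y_i$, the means $\mu_a$ and the symmetric matrices $E_a\succeq-I_p$ are arbitrary, and independent of $(U,Z)$. No bound on their size or on the number of classes is needed. A random orientation is natural here, since for a mean along a coordinate axis the projected noise retains the law of a single entry.

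**Corollary 2** (All kernels and all algorithms). *In model (24), the joint law of the labels and the Gram matrix is mutually contiguous with the one obtained from spherical noise. In particular, a function of the labels and of any kernel matrices $\{f_p(x_i^\mathsf Tx_j)\}$, with $f_p$ merely measurable, converges in probability to a constant in one model if and only if it does in the other. If $m_4=3$, the total variation distance tends to zero, so limits in distribution also coincide.*

*Proof.* We have $U^\mathsf Tx_i=\mu_{y_i}+(I_p+E_{y_i})^{1/2}U^\mathsf Tz_i$. The Gram matrix is therefore a function of the parameters and of $U^\mathsf TZ$, which has law $\mathcal P$. With spherical noise it is the same function of a matrix with law $\mathcal Q$. Apply Theorem 1. □

For mixtures that differ in their means, this settles whether a better use of the Gram matrix could cross the Gaussian threshold.

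**Corollary 3** (Clustering threshold). *Let $x_i=y_i\mu+z_i$, with independent uniform signs $y_i$ and an independent $\mu$ uniform on the sphere $\|\mu\|^2=\beta$. If $\alpha\beta^2<1$, then every estimator $\hat y\in\{\pm1\}^n$ computed from the Gram matrix satisfies $\hat y^\mathsf Ty/n\to0$ in probability.*

*Proof.* By Corollary 2, we may assume spherical noise. For $\|m\|^2=\beta$, consider the probability density
$$\bar q_m(x)=q(x)\,e^{\sqrt p\,m^\mathsf Tx/\|x\|}/I(\beta),\qquad I(\|m\|^2)=\int q(x)e^{\sqrt p\,m^\mathsf Tx/\|x\|}dx.$$
The moments of the sphere give $I(b)\le e^{b/2}$ for all $b\geq0$, and $I(\beta)=e^{\beta/2+O(1/p)}$. By (23), when $s$ and $m^\mathsf Tx$ are $O(\sqrt{\log p})$,
$$q(x-m)/\bar q_m(x)=1+O\big(p^{-1/2}(1+|s|+|m^\mathsf Tx|)^3\big).$$
As in Corollary 1, we may therefore replace the law of $x_i$ by $\bar q_{y_i\mu}$, uniformly in $(y,\mu)$.

The rest is the usual second moment argument [17]. Let $\ell_y$ be the likelihood ratio of this model with respect to $\mathcal Q$, given $y$. Then
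$$\mathbb E_{\mathcal Q}[\ell_y\ell_{y'}]\le C\,\mathbb E_{\mu,\mu'}e^{(y^\mathsf Ty')(\mu^\mathsf T\mu')}\le Ce^{\beta^2(y^\mathsf Ty')^2/(2p)}.$$
Let $y,y'$ be two independent draws from the posterior. Discarding the event $\mathbb E_y\ell_y<\delta$, which has probability at most $\delta$, we get
$$\mathbb P(|y^\mathsf Ty'|>\epsilon n)\le\delta+\frac C\delta\sum_{\epsilon n<k\le n}e^{\beta^2k^2/(2p)-k^2/(2n)}\to\delta.$$
Hence $\mathbb E(y^\mathsf Ty')^2=o(n^2)$. By the Cauchy–Schwarz inequality, $\mathbb E(\hat y^\mathsf Ty)^2\le n\,(\mathbb E(y^\mathsf Ty')^2)^{1/2}=o(n^2)$. □

When $\alpha\beta^2>1$, the leading eigenvector of the linear kernel already correlates with the labels [26]. In the range of Theorem 1, the linear kernel thus has the optimal threshold among all methods based on inner products. The lower threshold that entrywise transformations obtain from non-Gaussian noise [10, 11] is out of their reach.

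## 5. CONCLUDING REMARKS

For the distributions and ratios $n/p$ covered here, the insensitivity of kernel methods to the noise distribution suggested in [1] is a property of the Gram matrix itself. Apart from the lengths, only the statistic $T$ reveals the law of the entries, and it does so with bounded signal-to-noise ratio.

The same comparison applies to the random neural networks mentioned at the end of [1]. If the first-layer weights $W$ are i.i.d. Gaussian, then $WZ$ has the law of $WOZ$. Under the hypotheses of Theorem 1, contiguity therefore passes to the hidden representations at every depth.

Two questions remain open. Theorems 1 and 2 locate the transition at a constant value of $n/p$, in the sense of positive lower and finite upper bounds, but they do not determine a sharp critical ratio. Also, strong log-concavity and inequality (1) are requirements of our proof, and we do not know whether they are necessary. Some regularity is needed, since entries on a lattice can be recognized from a single inner product.

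## 6. REFERENCES

[1] Z. Liao and R. Couillet, "On inner-product kernels of high dimensional data," in *IEEE CAMSAP*, 2019.

[2] N. El Karoui, "The spectrum of kernel random matrices," *Ann. Statist.*, vol. 38, 2010.

[3] X. Cheng and A. Singer, "The spectrum of random inner-product kernel matrices," *Random Matrices Theory Appl.*, vol. 2, 2013.

[4] Y. Do and V. Vu, "The spectrum of random kernel matrices: universality results for rough and varying kernels," *Random Matrices Theory Appl.*, vol. 2, 2013.

[5] Z. Fan and A. Montanari, "The spectral norm of random inner-product kernel matrices," *Probab. Theory Related Fields*, vol. 173, 2019.

[6] Y. M. Lu and H.-T. Yau, "An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings," arXiv:2205.06308.

[7] S. Dubova, Y. M. Lu, B. McKenna, and H.-T. Yau, "Universality for the global spectrum of random inner-product kernel matrices in the polynomial regime," arXiv:2310.18280.

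[8] Z. Fan, R. Ma, E. Paquette, and Z. Wang, "Anisotropic local law for non-separable sample covariance matrices," arXiv:2602.17960.

[9] Z. Liao and R. Couillet, "Inner-product kernels are asymptotically equivalent to binary discrete kernels," arXiv:1909.06788.

[10] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, vol. 46, 2018.

[11] A. Montanari, F. Ruan, and J. Yan, "Adapting to unknown noise distribution in matrix denoising," arXiv:1810.02954.

[12] A. Auddy and M. Yuan, "Large dimensional independent component analysis: Statistical optimality and computational tractability," arXiv:2303.18156.

[13] S. Bubeck and S. Ganguly, "Entropic CLT and phase transition in high-dimensional Wishart matrices," *Int. Math. Res. Not.*, 2018.

[14] S. Bubeck, J. Ding, R. Eldan, and M. Z. Rácz, "Testing for high-dimensional geometry in random graphs," *Random Structures Algorithms*, vol. 49, 2016.

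[15] E. Székely, L. Bardone, F. Gerace, and S. Goldt, "Learning from higher-order correlations, efficiently: hypothesis tests, random features, and neural networks," in *NeurIPS*, 2024.

[16] J. Barbier, F. Camilli, J. Ko, and K. Okajima, "Phase diagram of extensive-rank symmetric matrix factorization beyond rotational invariance," *Phys. Rev. X*, vol. 15, 2025.

[17] J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu, "Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[18] S. Janson, "Random regular graphs: asymptotic distributions and contiguity," *Combin. Probab. Comput.*, vol. 4, 1995.

[19] E. Meckes, "On the approximate normality of eigenfunctions of the Laplacian," *Trans. Amer. Math. Soc.*, vol. 361, 2009.

[20] B. Delyon, "Exponential inequalities for sums of weakly dependent variables," *Electron. J. Probab.*, vol. 14, 2009.

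[21] M. Madiman, P. Nayar, and T. Tkocz, "Sharp moment-entropy inequalities and capacity bounds for symmetric log-concave distributions," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[22] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

[23] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[24] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[25] P. Hall, "Central limit theorem for integrated square error of multivariate nonparametric density estimators," *J. Multivariate Anal.*, vol. 14, 1984.

[26] X. Ding, "High dimensional deformed rectangular matrices with applications in matrix denoising," *Bernoulli*, vol. 26, 2020.
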